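# The critical concentration ratio for inference on the expected utility portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected utility that an investor loses by holding a target portfolio instead of the optimal one, when the number of assets $p$ and the sample size $n$ satisfy $p/n\to c>0$. The model is nonparametric: returns are i.i.d. and sub-Gaussian, with well-conditioned second moments and concentrated quadratic forms, and the optimal position has bounded norm. For every smooth utility function with negative second derivative and exponentially bounded derivatives we derive an explicit local minimax lower bound. It is infinite above a critical ratio $c^*$, where $\sqrt n$-estimation is impossible. For entire utility functions of exponential type we construct an asymptotically normal estimator that attains the bound, provided that $c$ is below the critical ratio along a shrinkage path from the target to the optimum. The two thresholds coincide for nearly optimal targets, for quadratic utility, and for exponential utility at normal laws with a riskless target. Quadratic utility has $c^*=1$, whereas exponential utility always has $c^*\le 1/e$.

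## 1 Introduction

An investor with utility function $u$ who faces the vector $x$ of asset returns chooses the expected utility (EU) portfolio $w_{EU}$, which solves
$$E\,u(w'x)\to\max\quad\text{subject to}\quad w'\mathbf 1=1. \tag{1}$$
If $u$ is quadratic, or if $u(t)=-e^{-\gamma t}$ and the returns are normal, the solution is a mean-variance portfolio in the sense of Markowitz (1952). An investor who holds a portfolio $b$ and considers rebalancing needs to know the utility loss
$$\Delta=E\,u(w_{EU}'x)-E\,u(b'x). \tag{2}$$
For a fixed number of assets, the sample version of an optimal value such as (2) is $\sqrt n$-consistent (Shapiro, 1991). This fails when the number of assets is proportional to the sample size.

For the mean-variance problem, random matrix theory supplies corrections. Bodnar, Okhrin and Parolya (2023) shrink the sample portfolio towards $b$. Bodnar, Dmytriv, Okhrin, Parolya and Schmid (2020) prove a central limit theorem for the corrected parameters of the efficient frontier, for normal returns and every concentration ratio $c<1$, and use it to test $w_{EU}=b$. El Karoui (2010) shows that such corrections depend on the distribution of the returns. Quadratic forms in the inverse covariance matrix have also been estimated for $p>n$ (Kong and Valiant, 2018; Hong, Li and Pan, 2026). These results concern quadratic objectives, which no longer represent an investor with exponential utility once normality is dropped.

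For non-quadratic objectives, proportional asymptotics are available for particular estimators in correctly specified models (e.g., Sur and Candès, 2019). General smooth functionals can be treated by higher-order bias correction (Robins et al., 2008; Koltchinskii, 2022). The widest range of dimensions known to us for that approach is in Chang and Kuchibhotla (2026), who obtain the classical asymptotic variance when the dimension is $o(n/\log^2n)$.

We ask for which $c$ inference on (2) at the rate $\sqrt n$ is possible without a parametric model, and at what variance. Let $W$ be the return of the EU portfolio. Under the assumptions of Section 2, the answer is governed by
$$c^*=\sup_{q>0}\ \frac{q\,\big(E u''(W)\big)^2}{\sum_{d\ge0}E\big[u^{(d+1)}(W)^2\big]\,q^d/d!}.$$
Theorem 1 gives a lower bound for the asymptotic variance at every law in the model, and shows that no estimator is locally uniformly $\sqrt n$-consistent if $c>c^*$. Theorem 2 attains the bound for entire $u$ of exponential type, provided that $c$ is below the analogous ratio for each portfolio on a shrinkage path from $b$ to $w_{EU}$.

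The range $c<1$ thus turns out to be a feature of quadratic utility. Take exponential utility, a riskless target, and a normal law with maximal squared Sharpe ratio $s$. The EU portfolio is then exactly a mean-variance portfolio, but the sharp threshold is $e^{-1-s}$.

Several ingredients come from earlier work. The estimator extends the path statistics and polynomial approximation of Kong and Valiant (2018) from paths to trees, using a conformal map as in Barvinok (2016). Its Hoeffding components are the higher-order influence functions of Robins et al. (2008). The dominance of trees among graph polynomials is familiar from message passing (Bayati, Lelarge and Montanari, 2015; Montanari and Wein, 2022). The lower bound is a minimax counterpart of the bound of Bhattacharyya (1946) for unbiased estimators. Its proof combines a prior that plants trees in the distribution with iterated Gaussian integration by parts, in the spirit of Nourdin and Peccati (2010).

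Section 2 introduces the model and states the lower bound. Section 3 presents the estimator, a confidence interval and a test. Specific utility functions are treated in Section 4, and Section 5 summarizes. The proofs of the theorems are in the Appendix.

## 2 Utility loss of a target portfolio and limits of inference

We consider $p+1$ assets, one of which may be riskless. The return vectors $x_1,\dots,x_n$ are i.i.d. with law $P=P_n$, and $p/n\to c\in(0,\infty)$. Let $b$ be a known target with $b'\mathbf 1=1$. Let $Z$ be a known $(p+1)\times p$ matrix whose columns span the zero-cost portfolios. Put
$$r=b'x,\qquad y=Z'x,\qquad U(v)=E\,u(r+v'y),\quad v\in\mathbb R^p .$$
If $v_1$ maximizes $U$, then $w_{EU}=b+Zv_1$, $W=r+v_1'y$ and $\Delta=\Delta(P)=U(v_1)-U(0)$.

The following assumptions hold throughout. Neither $u$ nor the constant $K$ depends on $n$.

**(A0)** $u\in C^\infty(\mathbb R)$, $u''<0$, and $|u^{(d)}(t)|\le C_de^{C_d|t|}$ for every $d\ge0$.

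**(A1)** $Ee^{r^2/K}\le2$. For every unit vector $\theta$, $Ee^{(\theta'y)^2/K}\le2$ and $E(\theta'y)^2\ge1/K$.

**(A2)** For every symmetric matrix $A$ with $\|A\|\le1$,
$$P\big(|y'Ay-Ey'Ay|>Kp^{1-1/K}\big)\le K\exp(-p^{1/K}).$$

**(A3)** The maximizer $v_1$ exists and $|v_1|\le K$. The pair $(r,W)$ converges in distribution to some $(r_\infty,W_\infty)$ with $Eu'(W_\infty)^2>0$.

Condition (A2) is a weak form of the Hanson–Wright inequality. It holds for bounded affine images of vectors with independent sub-Gaussian coordinates (Rudelson and Vershynin, 2013) or with convex concentration (Adamczak, 2015). Up to the value of $K$, it is inherited by every law with a bounded density with respect to such a law. It excludes a random volatility factor common to all assets. The convergence in (A3) always holds along subsequences.

### 2.1 The critical ratio

For a random variable $X$ let $a(X)=-Eu''(X)$, $m_d(X)=Eu^{(d)}(X)^2$, and
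$$\Psi_X(q)=\frac1{a(X)^2}\sum_{d\ge0}m_{d+1}(X)\frac{q^d}{d!},\qquad c^*(X)=\sup_{q>0}\frac q{\Psi_X(q)}, \tag{3}$$
where $q/\infty=0$. Without an argument, $a,m_d,\Psi$ and $c^*$ refer to $X=W_\infty$.

Let $\mathcal T_k$ be the set of trees on $\{1,\dots,k\}$, and let $d_i$ denote the degree of vertex $i$. Put $\sigma_1^2=\operatorname{Var}\big(u(W_\infty)-u(r_\infty)\big)$ and, for $k\ge2$,
$$\sigma_k^2=\frac1{k!}\Big(\frac c{a^2}\Big)^{k-1}\sum_{T\in\mathcal T_k}\prod_{i=1}^km_{d_i}=\frac{a^2c^{k-1}}{k(k-1)}\,[q^{k-2}]\Psi(q)^k. \tag{4}$$
Here $[q^j]$ extracts a coefficient. The second equality holds because there are $(k-2)!/\prod_i(d_i-1)!$ trees with given degrees. Finally, let $\sigma^2=\sum_{k\ge1}\sigma_k^2$.

This series can be summed. Let $q(c)$ be the formal power series that solves $q=c\Psi(q)$. Its coefficients are nonnegative, and its sum is the limit of the iteration $q\mapsto c\Psi(q)$ started at zero. The sum is therefore finite for $c<c^*$ and infinite for $c>c^*$. Lagrange inversion gives $q(c)^2=\sum_{k\ge2}\frac2kc^k[q^{k-2}]\Psi^k$, so that $d\sigma^2/dc=a^2q(c)^2/(2c^2)$. Hence
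$$\sigma^2=\sigma_1^2+a^2\Big(\int_0^{q(c)}\Psi(t)\,dt-\frac{q(c)^2}{2c}\Big)\ \text{ if }c<c^*,\qquad \sigma^2=\infty\ \text{ if }c>c^*, \tag{5}$$
where $q(c)$ is the smallest positive solution of $q=c\Psi(q)$.

### 2.2 Local minimax lower bound

Let $\mathcal N_n$ be the set of laws $P'\ll P$ with $|dP'/dP-1|\le1/\log n$. The infima below are over all estimators, which may depend on $P$.

**Theorem 1.** *Under (A0)–(A3),*
$$\liminf_{n\to\infty}\ \inf_{\tilde\Delta}\ \sup_{P'\in\mathcal N_n}\ n\,E_{P'}\big(\tilde\Delta-\Delta(P')\big)^2\ \ge\ \sigma^2 .$$
*If $c>c^*$, then for every $M>0$,*
$$\lim_{n\to\infty}\ \inf_{\tilde\Delta}\ \sup_{P'\in\mathcal N_n}\ P'\big(\sqrt n\,|\tilde\Delta-\Delta(P')|>M\big)=1 .$$

**Remark 1.** The term $\sigma_1^2$ is the classical nonparametric efficiency bound, and the remaining terms are the price of the dimension. For $c>c^*$, no confidence interval of length $O(n^{-1/2})$ has positive asymptotic coverage uniformly over $\mathcal N_n$. This holds even though the density is known up to a factor that tends to one.

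## 3 Inference based on the shrinkage path

### 3.1 Efficient estimator of the utility loss

For a shrinkage intensity $\alpha\in[0,1]$, let $v_\alpha$ maximize $\alpha U(v)-\frac{1-\alpha}2|v|^2$, and put $W_\alpha=r+v_\alpha'y$. The portfolios $b+Zv_\alpha$ run from the target to the EU portfolio. We use two further conditions.

**(E)** $u$ extends to an entire function with $|u(z)|\le Ke^{K|z|}$.

**(S)** $c<\liminf_{n\to\infty}\inf_{\alpha\in[0,1]}c^*(W_\alpha)$.

Condition (E) covers polynomials, exponentials and their finite sums. Consider the penalized gain
$$\Delta_\alpha=U(v_\alpha)-U(0)-\frac{1-\alpha}{2\alpha}|v_\alpha|^2=U(v_\alpha)-U(0)-\tfrac12v_\alpha'\nabla U(v_\alpha). \tag{6}$$
It equals $\Delta$ at $\alpha=1$. Near $\alpha=0$, Lemma 1 in the Appendix gives
$$\Delta_\alpha=\sum_{k\ge2}A_k\Big(\frac\alpha{1-\alpha}\Big)^{k-1},\qquad A_k=E\,\frac1{k!}\sum_{T\in\mathcal T_k}\prod_{i=1}^ku^{(d_i)}(r_i)\prod_{\{i,j\}\in T}y_i'y_j . \tag{7}$$
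The kernel in $A_k$ is observable. Let $\hat A_k$ be its average over all $k$-tuples of distinct observations.

To pass from $\alpha=0$ to $\alpha=1$, put
$$N=\lceil\log^2n\rceil,\qquad\delta=2/\log\log n,\qquad\varphi(\zeta)=-\delta\log(1-\zeta),\qquad\zeta_0=1-e^{-1/\delta},$$
so that $\varphi(\zeta_0)=1$. For $f$ analytic at zero let $\mathcal S_n[f]=\sum_{l<N}\zeta_0^l\,[\zeta^l]f(\varphi(\zeta))$. The estimator is
$$\hat\Delta=\sum_{k=2}^N\mathcal S_n\Big[\Big(\frac\alpha{1-\alpha}\Big)^{k-1}\Big]\,\hat A_k . \tag{8}$$
Its weights depend only on $n$.

**Theorem 2.** *Under (A0)–(A3), (E) and (S), we have $0<\sigma^2<\infty$,*
$$\sqrt n(\hat\Delta-\Delta)\xrightarrow{d}N(0,\sigma^2)\qquad\text{and}\qquad\sup_{P'\in\mathcal N_n}n\,E_{P'}\big(\hat\Delta-\Delta(P')\big)^2\to\sigma^2 .$$
*In particular, $\sigma^2$ is the exact local asymptotic minimax risk.*

**Remark 2.** Suppose that (E) holds and that the target is nearly optimal, that is, $\Delta\to0$. Since $U$ is strongly concave on bounded sets, $\sup_\alpha|v_\alpha|\to0$. Thus $\Psi_{W_\alpha}(q)\to\Psi(q)$ uniformly in $\alpha$, and (S) holds whenever $c<c^*$. For such targets the threshold $c^*$ is sharp for every utility function satisfying (E), at every law in the model.

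### 3.2 Confidence interval and test

The loss vanishes exactly when $w_{EU}=b$. The hypotheses
$$H_0:w_{EU}=b\qquad\text{against}\qquad H_1:w_{EU}\ne b$$
are therefore equivalent to $\Delta=0$ against $\Delta>0$. Let $\Phi$ be the standard normal distribution function and $z_\beta$ its $\beta$-quantile.

**Theorem 3.** *Under the assumptions of Theorem 2, there is an estimator $\hat\sigma$, computed from the $(r_i,y_i)$, $u$ and $K$, with $\hat\sigma\to\sigma$ in probability. The interval $\hat\Delta\pm z_{1-\beta/2}\hat\sigma/\sqrt n$ has asymptotic coverage $1-\beta$. If $\sqrt n\Delta\to h\in[0,\infty]$, the test that rejects $H_0$ for $\sqrt n\hat\Delta>z_{1-\beta}\hat\sigma$ has limiting rejection probability $\Phi(h/\sigma-z_{1-\beta})$.*

**Remark 3.** Theorem 1 concerns the size of the loss. It does not rule out useful tests of $H_0$ for $c>c^*$.

## 4 Results for specific utility functions

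### 4.1 Quadratic utility

For $u(t)=t-\gamma t^2/2$ we have $\Psi_X(q)=m_1(X)/\gamma^2+q$. Hence $c^*(X)=1$ for every $X$, condition (S) reads $c<1$, and
$$\sigma^2=\sigma_1^2+\frac{c\,m_1^2}{2\gamma^2(1-c)}.$$
Let $r=0$ and $y\sim N_p(\mu,\Sigma)$ with $\mu'\Sigma^{-1}\mu\to s$. Then $\Delta\to s/(2\gamma(1+s))$ and
$$\sigma^2=\frac1{4\gamma^2(1+s)^4}\cdot\frac{2\big((s+1)^2+c-1\big)}{1-c}.$$
The second factor is the variance of the estimated slope parameter in Theorem 1 of Bodnar et al. (2020), and the first comes from the delta method. Their normal-theory variance is thus also the nonparametric efficiency bound.

### 4.2 Exponential utility

For $u(t)=-e^{-\gamma t}$ put $\chi(X)=Ee^{-2\gamma X}/(Ee^{-\gamma X})^2\ge1$. Then $\Psi_X(q)=\chi(X)\gamma^{-2}e^{\gamma^2q}$ and
$$c^*(X)=\frac1{e\,\chi(X)}\le\frac1e .$$
By Theorem 1, $\sqrt n$-inference is impossible for $c>1/e$ around every law in the model.

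Again let $r=0$ and $y\sim N_p(\mu,\Sigma)$. The first-order condition gives $v_\alpha=\gamma^{-1}(\Sigma+\lambda I)^{-1}\mu$ for some $\lambda\in[0,\infty]$. Hence $\chi(W_\alpha)=\exp(\gamma^2v_\alpha'\Sigma v_\alpha)$ is largest at $\alpha=1$, and the sharp threshold is $c^*=e^{-1-s}$. Below it,
$$\sigma^2=e^{-s}\Big(\frac{t-t^2/2}c-1\Big),\qquad\text{where } t\in(0,1)\text{ solves }te^{-t}=ce^s .$$
The variance stays bounded as $c\uparrow c^*$ and then jumps to infinity. Table 1 compares it with the variance that the delta method gives when normality is known.

| $c$ | 0.1 | 0.3 | $\uparrow1/e$ | 0.5 | 0.8 |
|---|---|---|---|---|---|
| Normal model, $c/(2(1-c))$ | 0.0556 | 0.214 | 0.291 | 0.5 | 2 |
| Nonparametric model, $\sigma^2$ | 0.0558 | 0.232 | 0.359 | $\infty$ | $\infty$ |

**Table 1:** Asymptotic variances for exponential utility at $s=0$, computed from the formulas above.

### 4.3 Other utility functions

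Suppose that $W_\infty$ has a positive continuous density. Since $\Psi(q)\ge m_2q/a^2$, we have $c^*\le a^2/m_2$. This is less than one unless $u''$ is constant, so only quadratic utility allows the whole range $c<1$.

If $c^*>0$, then $m_d\le C^{d+1}d!$. The Sobolev inequality then bounds $|u^{(d)}|$ on each compact interval by a multiple of $C^d\sqrt{d!}$, so $u$ is entire. Thus, for a utility function that satisfies (A0) but is not entire, $\sqrt n$-estimation is impossible at every $c>0$. An example is any such function that agrees with the logarithm on an interval.

## 5 Summary

In the model (A0)–(A3), inference on the utility loss is limited by the ratio (3) and the variance (5). The lower bound holds at every law in the model, and it is attained under (E) and (S).

Some questions are not settled here. For a target far from the optimum, (S) may be stronger than $c<c^*$, and we do not know what happens between the two thresholds. We have not determined the optimal rate above $c^*$. Heavy tails and common stochastic volatility are outside the model. Finally, direct evaluation of (8) takes $n^{O(\log^2n)}$ operations, and we make no claim about its finite-sample performance.

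## 6 Appendix

The proofs rest on Lemmas 1–4. Throughout, $n$ is large, $C$ denotes constants independent of $n$, and $L=\log^4n$. A quantity is *negligible* if it is $O(e^{-L/C})$. We write $\|\cdot\|_\lambda$ for the $L_\lambda$ norm and $\|\cdot\|_F$ for the Frobenius norm.

The operator $E_i$ integrates out $x_i$, and $\Pi=\prod_{i\le k}(1-E_i)$ acts on functions of $k$ observations. The sum $\sum_I$ runs over the $(n)_k$ ordered $k$-tuples of distinct indices. For symmetric $f$ we have $\|\sum_I\Pi f(x_I)\|_2^2=k!\,(n)_k\|\Pi f\|_2^2$, and such sums of different orders are orthogonal.

**Moment bounds.** By (A1) and Minkowski's inequality, $\||By|\|_\lambda\le C\sqrt\lambda\|B\|_F$ for every matrix $B$ and $\lambda\ge2$. Iterating this, and then applying Markov's inequality with $\lambda=L$, gives for every $j$-linear form $B$
$$\|B(y_1,\dots,y_j)\|_\lambda\le(C\sqrt\lambda)^j\|B\|_F,\qquad P\big(|B(y_1,\dots,y_j)|>L^j\|B\|_F\big)\le e^{-L}. \tag{9}$$
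Splitting according to whether $|\theta'y|\le L$ gives, for every function $f$ of $x$,
$$|E\,fy|\le L\,E|f|+e^{-L}\|f\|_2,\qquad\|E\,fyy'\|\le L^2E|f|+e^{-L}\|f\|_2 . \tag{10}$$

**The shrinkage path.** Let $H(v)=-Eu''(r+v'y)yy'$. For $v$ in a bounded set, $a(r+v'y)$ and the eigenvalues of $H(v)$ lie in $[1/C,C]$. For the lower bounds, restrict the expectation to $|r+v'y|\le C$ and use (A1). Comparing the penalized objective at $v_\alpha$ and $v_1$ shows that $|v_\alpha|\le|v_1|\le K$. Put
$$R_\alpha=\alpha\big((1-\alpha)I+\alpha H(v_\alpha)\big)^{-1},\qquad\Omega=Eyy',\qquad\varrho_\alpha=n^{-1}\|\Omega^{1/2}R_\alpha\Omega^{1/2}\|_F^2 .$$

Under (E), Cauchy's inequality gives $|u^{(d)}(z)|\le C^{d+1}e^{C|z|}$. Thus $U$ is entire, and each of its derivatives is bounded on complex balls uniformly in $n$. At real $\alpha\in[0,1]$, the Jacobian of the equation $\alpha\nabla U(v)=(1-\alpha)v$ has a uniformly bounded inverse. By the implicit function theorem, $v_\alpha$, $R_\alpha$ and the right-hand side of (6) extend holomorphically to a complex neighbourhood of $[0,1]$ that does not depend on $n$. They are uniformly bounded and Lipschitz there.

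Let $\mathcal D_n$ be the set of points within $2\delta$ of $[0,1]$, and let $\alpha_0$ be the point of $[0,1]$ nearest to $\alpha$. For real $\alpha$, (A2) gives $\operatorname{tr}A\big(H(v_\alpha)-a(W_\alpha)\Omega\big)=o(p)$ uniformly over $\|A\|\le1$. The matrix in parentheses has bounded operator norm, so its Frobenius norm is $o(\sqrt p)$. Since $0\preceq R_\alpha\preceq H(v_\alpha)^{-1}$ on $[0,1]$, with equality at $\alpha=1$, we obtain
$$\varrho_1\to c/a^2,\qquad\text{and under (E)}\quad\varrho_\alpha\le c/a(W_{\alpha_0})^2+o(1)\ \text{ uniformly on }\mathcal D_n. \tag{11}$$

**Trees.** Let $\mathcal G_k\supset\mathcal T_k$ be the set of trees with vertices labelled $1,\dots,k$ and any number of unlabelled vertices, each of degree at least three. The first lemma is the classical tree expansion of a critical value.

**Lemma 1.** *Let $F_0,\dots,F_k$ be smooth near a nondegenerate critical point $v$ of $F_0$, and let $R=-(\nabla^2F_0(v))^{-1}$. The derivative $\partial_{\eta_1}\cdots\partial_{\eta_k}$ at zero of the critical value of $F_0+\sum_i\eta_iF_i$ is a sum over $\tau\in\mathcal G_k$. The term of $\tau$ is obtained by placing $\nabla^{d_i}F_i(v)$ at vertex $i$, placing $\nabla^dF_0(v)$ at each unlabelled vertex of degree $d$, and contracting with $R$ along the edges.*

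*Proof of Lemma 1:* For $k=1$ the derivative is $F_1(v)$. Apply the formula for $k$ with $F_0+\eta F_{k+1}$ in place of $F_0$, and differentiate in $\eta$, using
$$\dot v=R\nabla F_{k+1},\qquad\dot R=R\big(\nabla^2F_{k+1}+\nabla^3F_0[\dot v]\big)R .$$
Differentiating a vertex either attaches the leaf $k+1$ to it or, if it is unlabelled, labels it $k+1$. Differentiating an edge subdivides it, either by $k+1$ or by an unlabelled vertex carrying the leaf $k+1$. Every tree in $\mathcal G_{k+1}$ arises exactly once. $\Box$

With $F_0=-|v|^2/2$ and $F_i=U$, the critical value of $tU-|v|^2/2$ is $tU(0)+\sum_{k\ge2}t^kA_k$. This proves (7), also when $P$ is replaced by $P+\sum_i\eta_i\delta_{x_i}$.

Next take $F_0=U-\frac{1-\alpha}{2\alpha}v'v$ and $F_i=u(r_i+v'y_i)$. For $k\ge2$, let $h_\tau(x_1,\dots,x_k)$ be $n^{-(k-1)/2}$ times the term of $\tau$. For the one-vertex tree let $h_\tau=u(W_\alpha)-u(r)$. With $D_{k,\alpha}=\sum_{\tau\in\mathcal G_k}h_\tau$, Lemma 1 gives
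$$\partial_{\eta_1}\cdots\partial_{\eta_k}\Delta_\alpha\Big(P+\sum_i\eta_i\delta_{x_i}\Big)\Big|_{\eta=0}=n^{(k-1)/2}D_{k,\alpha}(x_1,\dots,x_k). \tag{12}$$

Call an edge *plain* if both ends are labelled. Call a maximal connected set of unlabelled vertices a *cluster*. A cluster has $j\ge3$ labelled neighbours and at most $j-2$ vertices. Together with its edges, it defines a deterministic $j$-linear form $B$. For $k\ge 2$, the function $h_\tau$ is therefore the product of

- a weight $u^{(d_i)}(W_{\alpha,i})$ for each label $i$;
- a factor $Y_{ij}=n^{-1/2}y_i'R_\alpha y_j$ for each plain edge;
- a factor $n^{-(j-1)/2}B(y_{i_1},\dots,y_{i_j})$ for each cluster.

Let $\nu(\tau)$ be the number of unlabelled vertices, and let $\kappa(\tau)$ be the sum of $j-1$ over the clusters. Then $\nu\le\kappa$, and there are $k-1-\kappa$ plain edges.

Lemmas 2 and 3 hold in two settings.

- **Setting I:** (E) holds, $\alpha\in\mathcal D_n$ and $2\le k\le N$. All bounds are uniform in $\alpha$ and $k$.
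- **Setting II:** $\alpha=1$ and $k\ge2$ is fixed. Condition (E) is not needed.

In both settings $\|R_\alpha\|\le C$ and $\|u^{(d)}(W_\alpha)\|_8\le C^{d+1}$ for $d\le k$. We write $R=R_\alpha$.

**Lemma 2.** *The form of a cluster with $j$ neighbours satisfies $\|B\|_F\le L^{Cj}n^{3(j-1)/8}$.*

*Proof of Lemma 2:* Root the cluster at one external edge, and call the other $j-1$ external edges inputs. For an edge $e$, let $M_e$ be the matrix that maps the tensor product of the inputs below $e$ to the vector passed up through $e$. Put $Q_e=M_eM_e^*$. For an input, $M_e=R$ and $\|Q_e\|_F\le C\sqrt n$.

Let $e$ leave an unlabelled vertex whose incoming edges are $e_1,\dots,e_{d-1}$. With a tilde denoting an independent copy,
$$Q_e=R\,E\Big[u^{(d)}(W_\alpha)\,\overline{u^{(d)}(\tilde W_\alpha)}\ \prod_{l<d}(y'Q_{e_l}\tilde y)\ y\tilde y'\Big]R^* .$$
Hölder's inequality and (9) give
$$\|Q_e\|\le L^{Cd}\prod_l\|Q_{e_l}\|_F,\qquad\operatorname{tr}Q_e\le L^{Cd}\sqrt n\prod_l\|Q_{e_l}\|_F .$$
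The second bound uses $\operatorname{tr}(Ry\tilde y'R^*)=\tilde y'R^*Ry$ and $\|R^*R\|_F\le C\sqrt n$. Since $Q_e\succeq0$, it follows that $\|Q_e\|_F\le L^{Cd}n^{1/4}\prod_l\|Q_{e_l}\|_F$.

Use the trace bound at the root and the Frobenius bound at the other vertices, of which there are at most $j-3$. The degrees sum to at most $3j$. Hence
$$\|B\|_F^2\le L^{Cj}n^{1/2+(j-3)/4+(j-1)/2}=L^{Cj}n^{3(j-1)/4}.\qquad\Box$$

**Lemma 3.** *Let $\tau,\tau'\in\mathcal G_k$ have exactly $k-1-\ell$ plain edges in common, and put $w_\tau=\prod_{i\le k}E|u^{(d_i)}(W_\alpha)|^2$. Then*
$$|E\,h_\tau\overline{h_{\tau'}}|\le n^{-\ell/13}\big(\varrho_\alpha+o(1)\big)^{k-1-\ell}\sqrt{w_\tau w_{\tau'}}+O(e^{-L/C}).$$
*In Setting II, also $Eh_T^2=\varrho_1^{k-1}w_T+o(1)$ for $T\in\mathcal T_k$.*

*Proof of Lemma 3:* Any product of some of the factors of $h_\tau\overline{h_{\tau'}}$ has $L_2$ norm at most $L^{Ck}=e^{o(L)}$. This follows from independence for the weights, and from Hölder's inequality, (9) and Lemma 2 for the other factors. Events of negligible probability may therefore be discarded by the Cauchy–Schwarz inequality. The terms containing $e^{-L}$ in (10) are negligible for the same reason.

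*Step 1: edges that occur once.* Let $\mathcal F$ be the forest of common plain edges, and let $\kappa=\kappa(\tau)+\kappa(\tau')\le2\ell$. Let $J$ be the set of labels that meet a plain edge outside $\mathcal F$ and have no unlabelled neighbour in either tree. If $\ell\ge1$, each of the $\ell+1$ components of $\mathcal F$ meets an edge of $\tau$ outside $\mathcal F$. At most $3\kappa/2$ labels have an unlabelled neighbour. Hence $|J|+3\kappa/2\ge\ell$.

Both trees are bipartite, so some $J_0\subset J$ with $|J_0|\ge|J|/4$ spans no edge of either tree. Given the other observations, the expectation over $(x_i)_{i\in J_0}$ factorizes.

For $i\in J_0$ choose a plain edge $\{i,j\}\notin\mathcal F$, and let $f_i$ be the product of all other factors containing $x_i$. The function $f_i$ does not involve $x_j$. Up to complex conjugation,
$$E_i[f_iY_{ij}]=n^{-1/2}\,y_j'R\,E_i[f_iy_i]. \tag{13}$$
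By (9) and (10), outside an event of probability $e^{-L}$ the modulus of (13) is at most
$$CL^2n^{-1/2}\big(E_i|f_i|+e^{-L}(E_i|f_i|^2)^{1/2}\big).$$
Multiply these bounds and integrate. Then use (9) and Lemma 2 to bound each remaining plain edge outside $\mathcal F$ by $CL^2$, and each cluster factor by $(L^Cn^{-1/8})^{j-1}$. Up to a negligible term,
$$|E\,h_\tau\overline{h_{\tau'}}|\le L^{C\ell}\,n^{-|J|/8-\kappa/8}\ E\prod_{i\le k}g_i(x_i)\prod_{\{i,j\}\in\mathcal F}|Y_{ij}|^2 ,$$
where $g_i=|u^{(d_i)}(W_\alpha)u^{(d_i')}(W_\alpha)|$. Since $(|J|+\kappa)/8\ge\ell/12$, the prefactor is at most $n^{-\ell/13}$.

*Step 2: the common forest.* Let $i$ be a leaf of $\mathcal F$ with neighbour $j$, and put $V_i=Eg_iyy'$. Then $E_i[g_i|Y_{ij}|^2]=n^{-1}y_j'R^*V_iRy_j$. By (A2), outside a negligible event this differs by $O(n^{-1/K}\|V_i\|)$ from its mean $n^{-1}E[g_i\,y'R\Omega R^*y]$.

Bound $\|V_i\|$ by (10), and apply (A2) once more inside the mean. Outside a negligible event and up to a negligible term, this gives
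$$E_i[g_i|Y_{ij}|^2]=\big(\varrho_\alpha+O(L^2n^{-1/K})\big)Eg_i .$$
Remove the leaves one at a time, and use $\prod_iEg_i\le\sqrt{w_\tau w_{\tau'}}$. This proves the first claim. For $\tau=\tau'\in\mathcal T_k$, Step 1 is void and Step 2 gives the second claim. $\Box$

**Lemma 4.** *(a) Let $\alpha=1$ and let $k\ge1$ be fixed. Then*
$$\Big\|D_{k,1}-\sum_{T\in\mathcal T_k}h_T\Big\|_2\to0,\qquad\frac1{k!}\Big\|\Pi\sum_{T\in\mathcal T_k}h_T\Big\|_2^2\to\sigma_k^2 .$$
*For $k\ge2$ and $T\in\mathcal T_k$, also $\|\Pi h_T-h_T\|_\lambda\to0$ for every finite $\lambda$.*

*(b) Under (E) and (S), there is $\eta>0$ such that $\|D_{k,\alpha}\|_2^2\le C\,k!\,(1-\eta)^k$ for all $k\le N$ and $\alpha\in\mathcal D_n$.*

*Proof of Lemma 4:* The case $k=1$ is immediate, so let $k\ge2$.

(a) We have $\ell=0$ only if $\tau=\tau'\in\mathcal T_k$. Lemma 3 and (11) give the first limit, and the second one without $\Pi$. Since $|E_i[f_iy_i]|\le C(E_i|f_i|^2)^{1/2}$, all $L_\lambda$ norms of (13) are $O(n^{-1/2})$ for fixed $k$. Hence $\|E_ih_T\|_\lambda\to0$ for each $i$, which proves the remaining claims.

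(b) Given $\tau$, at most $(Ck)^{5\ell}$ trees $\tau'$ have a given value of $\ell$. Indeed, there are at most $k^\ell$ choices for $\mathcal F$, and $\tau'$ has at most $\ell$ unlabelled vertices and $2\ell$ further edges. Also $\ell\ge\nu(\tau)$, and the total number of pairs is $e^{o(L)}$.

Let $\bar\varrho=c/a(W_{\alpha_0})^2+o(1)\ge1/C$ be an upper bound for the base in Lemma 3, as provided by (11). With $2\sqrt{w_\tau w_{\tau'}}\le w_\tau+w_{\tau'}$ we obtain
$$\|D_{k,\alpha}\|_2^2\le2\bar\varrho^{\,k-1}\sum_{\tau\in\mathcal G_k}n^{-\nu(\tau)/14}w_\tau+O(e^{-L/C}).$$
Put $m(q)=\sum_dE|u^{(d+1)}(W_\alpha)|^2q^d/d!$. Counting trees on $k+\nu$ vertices by their degrees gives, for every $q>0$,
$$\sum_{\nu(\tau)=\nu}w_\tau\le(k+\nu-2)!\,q^{2-k-\nu}m(q)^ke^{q\nu}\le k!\,q^2\Big(\frac{m(q)}q\Big)^k\Big(\frac{2ke^q}q\Big)^\nu .$$
For $q$ in a compact subset of $(0,\infty)$ we have $m(q)=a(W_{\alpha_0})^2\Psi_{W_{\alpha_0}}(q)+o(1)$, because $\|u^{(d)}(W_\alpha)-u^{(d)}(W_{\alpha_0})\|_2\le C^{d+1}\delta$. Therefore
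$$\|D_{k,\alpha}\|_2^2\le C\,k!\,\big(c\,\Psi_{W_{\alpha_0}}(q)/q+o(1)\big)^k+O(e^{-L/C}).$$

By (S), there is $\eta>0$ such that each $\alpha_0$ admits a $q$ with $c\Psi_{W_{\alpha_0}}(q)/q\le1-3\eta$. This $q$ can be moved into a fixed interval $[q_0,q_1]$. Raising it to $q_0$ increases $\Psi_{W_{\alpha_0}}(q)/q$ by at most $Cq_0$, and lowering it to $q_1$ increases it by at most $C/q_1$. For small $q_0$ and large $q_1$ the bound $1-2\eta$ remains, and (b) follows. $\Box$

*Proof of Theorem 1:* Here $\alpha=1$ and $R=H(v_1)^{-1}$.

For $P'\in\mathcal N_n$, the gradient of the objective changes by $o(1)$ on bounded sets. By strong concavity, the maximizer exists and moves by $o(1)$. Apply Lemma 1 at $P'$ with $F_i(v)=E_P[f_i\,u(r+v'y)]$. The tensor at vertex $i$ has injective norm at most $C\|f_i\|_2$, and the tensors at unlabelled vertices have bounded injective norm. Contracting from the leaves shows that
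$$\text{the $k$-th derivative of $\Delta$ on $\mathcal N_n$ in the directions $f_1P,\dots,f_kP$ is bounded by }C_k\prod_i\|f_i\|_2. \tag{14}$$

*Step 1: the prior.* Fix $k_0\ge2$, and put $V=\sum_{k\le k_0}\sigma_k^2>0$ and $\varepsilon=n^{-1/(20k_0)}$. Constants may depend on $k_0$. Below, $T$ runs over $\mathcal T_1\cup\dots\cup\mathcal T_{k_0}$, and $|T|$ is its number of vertices.

To every edge $e$ of every $T$ attach its own vector $\xi_e\sim N_p(0,R/n)$, all independent. For $|T|\ge2$ and a vertex $i$ of $T$, let $G_{T,i}(x)$ be $u^{(d_i)}(W)\prod_{e\ni i}\xi_e'y$ minus its $P$-mean. For $|T|=1$ let $G_{T,1}=u(W)-u(r)-\Delta$. For $0\le h\le n^{-1/4}$ define
$$g=\sum_T\frac{\varepsilon^{1-|T|}}{|T|!}\,G_{T,1},\qquad f_{\xi,h}=1+\varepsilon\sum_T\sum_{i\ge2}G_{T,i}+h\,g .$$
Note that $h\varepsilon^{1-k_0}\le\varepsilon$ and $h\varepsilon^{2-2k_0}\to0$.

To obtain densities, clip each $G_{T,i}$ at $\pm\varepsilon^{-1/2}$ and centre it again. Denote the resulting functions by $\tilde g$ and $\tilde f_{\xi,h}$. Then $|\tilde f_{\xi,h}-1|\le C\varepsilon^{1/2}$, so $P_{\xi,h}=\tilde f_{\xi,h}P$ belongs to $\mathcal N_n$. Let
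$$Q_h=E_\xi P_{\xi,h}^{\otimes n},\qquad\Lambda(h)=E_\xi\Delta(P_{\xi,h}).$$

Clipping changes each expression below by $O(n^{-A})$ for every $A$. For $|\xi|\le C$ this holds because all moments of $G_{T,i}$ are bounded. The region $|\xi|>C$ contributes an exponentially small amount, even to $n$-fold products. Indeed, there $\|f_{\xi,h}\|_1^n\le(1+C\varepsilon|\xi|^{k_0})^n\le e^{o(n)|\xi|}$, while $|\xi|$ exceeds $t\ge C$ with probability at most $e^{-nt^2/C}$.

By (14), the map $\xi\mapsto\Delta(P_{\xi,h})$ has local Lipschitz constant at most $C\varepsilon(1+|\xi|)^{k_0}$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}_\xi\Delta(P_{\xi,h})\le C\varepsilon^2/n=o(1/n). \tag{15}$$

*Step 2: the change in the loss.* We show that, uniformly in $h$,
$$\Lambda'(h)=V+o(1). \tag{16}$$
Taylor's formula at $P$, (12) and (14) give
$$\Lambda'(h)=\sum_{k\le k_0}\frac{n^{(k-1)/2}}{(k-1)!}\,E_\xi\big\langle D_{k,1},\ g\otimes(f_{\xi,h}-1)^{\otimes(k-1)}\big\rangle+O(\varepsilon^{1-k_0}\varepsilon^{k_0}).$$
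Expand in the functions $G_{T,i}$. By (14), each term is at most a constant times its coefficient. In particular, the terms containing $h$ are $o(1)$.

Consider a remaining term with first factor $G_{T,1}$, and let $n_i$ be the number of its factors equal to $G_{T,i}$, so that $n_1=1$. By the symmetry $\xi_e\mapsto-\xi_e$, the term vanishes unless $n_i+n_j$ is even for each edge $\{i,j\}$ of $T$. In that case every $n_i$ is odd. Hence the coefficient is $O(\varepsilon)$ unless the factors are exactly $G_{T,1},\dots,G_{T,k}$ with $k=|T|$, in one of $(k-1)!$ orders. Moreover,
$$E_\xi\prod_{i\le k}G_{T,i}(x_i)=n^{-(k-1)/2}\,\Pi h_T . \tag{17}$$
Thus $\Lambda'(h)=\sum_T\langle D_{|T|,1},\Pi h_T\rangle/|T|!+o(1)$, and Lemma 4(a) gives (16).

*Step 3: the change in the law of the data.* We show that, uniformly in $h$ and in functions $\phi$ of the sample with $|\phi|\le C$,
$$\Big|\frac d{dh}\int\phi\,dQ_h\Big|\le\Big(n\big(V+o(1)\big)\int\phi^2dQ_h\Big)^{1/2}+O(1/n). \tag{18}$$
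Up to clipping, the derivative of the density of $Q_h$ with respect to $P^{\otimes n}$ is
$$\sum_{i=1}^nE_\xi\Big[g(x_i)\prod_{j\ne i}f_{\xi,h}(x_j)\Big]. \tag{19}$$

Represent $G_{T,i}$ by a vertex of type $(T,i)$ with one half-edge of colour $e$ for each $e\ni i$. A *diagram* is a list of such vertices in which some half-edges of equal colour are paired. Its value $\psi(x_1,\dots,x_k)$ is obtained by applying $\Pi$ to the product of

- the weights of the vertices;
- a factor $y_i'Ry_j/n$ for each pair joining the $i$-th and $j$-th vertices;
- a factor $\xi_e'y_i$ for each free half-edge of colour $e$ at the $i$-th vertex.

No pair joins a vertex to itself, because the colours at a vertex are distinct. By (9), a connected diagram with $k$ vertices has $E_\xi\|\psi\|_2^2\le Cn^{-(k-1)}$.

In (19), apply Gaussian integration by parts to the vector $\xi_e$ of the first free half-edge. The derivative may fall on another free half-edge of colour $e$, which creates a pair. Otherwise it falls on a factor $f_{\xi,h}(x_j)$, which adds a new vertex joined by a pair. Repeat until no free half-edge is left or there are $k_0+1$ vertices. This writes (19) as a bounded number of terms
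$$\omega\,E_\xi\sum_I\psi(x_I)\prod_{j\notin I}f_{\xi,h}(x_j).$$
Here $\psi$ is the value of a connected diagram. The number $\omega$ is the coefficient in $g$ of its first vertex, times the coefficients in $f_{\xi,h}$ of the others.

Let the first vertex have type $(T,1)$. If a second vertex has this type, then $\omega$ contains $h$ and is $o(1)$. If there are more than $|T|$ vertices, then $\omega=O(\varepsilon)$. In the remaining case all half-edges are paired, and the parity argument of Step 2 shows that the diagram is $T$ itself. It arises exactly once, with $\omega=1/|T|!$ and value (17).

Now restore the clipping in the factors with $j\notin I$. We obtain
$$\frac d{dh}\int\phi\,dQ_h=E_\xi\int\phi\,S\,dP_{\xi,h}^{\otimes n}+O(1/n),\qquad S=\sum_{\text{terms}}\omega\sum_I\frac{\psi(x_I)}{\prod_{i\in I}\tilde f_{\xi,h}(x_i)} .$$
Each inner sum is a degenerate U-statistic under $P_{\xi,h}$, because $\psi$ is degenerate under $P$. Its second moment, averaged over $\xi$, is at most $Cn^kn^{-(k-1)}=Cn$. Hence the terms with $\omega=o(1)$ contribute $o(\sqrt n)$ to the norm of $S$.

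Since $\tilde f_{\xi,h}\to1$ uniformly, the sum of the other terms has second moment
$$(1+o(1))\,n\sum_{k\le k_0}\frac1{k!}\Big\|\Pi\sum_{T\in\mathcal T_k}h_T\Big\|_2^2=n\big(V+o(1)\big).$$
The Cauchy–Schwarz inequality proves (18).

*Step 4: conclusion.* Since $\Delta$ is bounded on $\mathcal N_n$, we may assume $|\tilde\Delta|\le C$. For the first claim it suffices to consider subsequences on which the maximal risk $\mathcal R_n$ is $O(1/n)$. By (15),
$$\int\big(\tilde\Delta-\Lambda(h)\big)^2dQ_h\le\mathcal R_n+o(1/n).$$
The bias $\int\tilde\Delta\,dQ_h-\Lambda(h)$ is therefore $O(n^{-1/2})$ on $[0,n^{-1/4}]$. By the mean value theorem, its derivative is $O(n^{-1/4})$ at some $h$. At that point, (16) and (18) with $\phi=\tilde\Delta-\Lambda(h)$ give
$$V-o(1)\le\big((V+o(1))(n\mathcal R_n+o(1))\big)^{1/2}.$$
Thus $\liminf n\mathcal R_n\ge V$. Letting $k_0\to\infty$ proves the first claim.

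For the second claim, fix an integer $m$ and put $h_j=3jM/(V\sqrt n)$ for $0\le j<m$. By (16), the events $\{|\tilde\Delta-\Lambda(h_j)|\le1.2M/\sqrt n\}$ are disjoint. One of them has $Q_0$-probability at most $1/m$. By (18), its $Q_{h_j}$-probability is at most $1/m+3mM/\sqrt V+o(1)$.

By (15), the same bound holds for the average over $\xi$ of the probability of $\sqrt n|\tilde\Delta-\Delta(P_{\xi,h_j})|\le M$ under $P_{\xi,h_j}$. If $c>c^*$, then $V\to\infty$ as $k_0\to\infty$ by (5). Let $k_0\to\infty$ and then $m\to\infty$. $\Box$

*Proof of Theorem 2:* The map $\varphi$ sends the disc $|\zeta|\le\zeta_1=1-e^{-1-1/\delta}$ into $\mathcal D_n$, and $\zeta_0/\zeta_1\le1-\frac12(\log n)^{-1/2}$. For $f$ holomorphic near $\mathcal D_n$, with scalar values or values in $L_2$, Cauchy's formula therefore gives
$$\|\mathcal S_n[f]-f(1)\|\le n^{-2}\sup_{\mathcal D_n}\|f\| . \tag{20}$$
By (7), $E\hat\Delta=\mathcal S_n[\Delta_\alpha]$. Hence the bias is $O(n^{-2})$.

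The functional $P\mapsto\mathcal S_n[\Delta_\alpha(P)]$ is a polynomial of degree at most $N$, and $\hat\Delta$ is its U-statistic. The $k$-th Hoeffding component of such a statistic is $\frac1{k!(n)_k}\sum_I\Pi$ applied to the $k$-th derivative of the functional at point masses. The function differentiated in (12) is jointly holomorphic in $(\alpha,\eta)$ near zero, so $\mathcal S_n$ commutes with the derivatives. Consequently,
$$\sqrt n(\hat\Delta-E\hat\Delta)=\sum_{k=1}^N\frac{n^{k/2}}{k!\,(n)_k}\sum_I\Pi\,\mathcal S_n[D_{k,\alpha}](x_I).$$

The terms are orthogonal, and $n^k/(n)_k\to1$ uniformly in $k\le N$. By (20) and Lemma 4(b), the $k$-th term has variance at most $C(1-\eta)^k$. By (20) and Lemma 4(a), for fixed $k$ its variance tends to $\sigma_k^2$, and it differs by $o(1)$ in $L_2$ from
$$\frac1{k!}\sum_{T\in\mathcal T_k}X_T,\qquad X_T=n^{-k/2}\sum_I\Pi h_T(x_I).$$
Hence $nE(\hat\Delta-\Delta)^2\to\sigma^2<\infty$. Also $\sigma^2\ge\sigma_2^2=cm_1^2/(2a^2)>0$.

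For asymptotic normality it now suffices to show that the mixed moments $E\,X_{T_1}\cdots X_{T_m}$ obey Wick's formula up to $o(1)$. Expand the product and group the terms by the pattern of equal indices. A pattern in which some index occurs once contributes zero. All moments of the $h_T$ are bounded, so the remaining patterns in which some index occurs three or more times contribute $O(n^{-1/2})$.

Consider a pattern in which each index occurs exactly twice. By Lemma 4(a), we may replace $\Pi h_T$ by $h_T$ for $|T|\ge2$. If some edge occurs only once, integrating one of its ends as in (13) shows that the pattern contributes $o(1)$. Otherwise, by connectedness, the trees are matched in pairs that share all their indices. These are exactly the terms of Wick's formula.

Finally, let $P_n'\in\mathcal N_n$ be any sequence. By strong concavity its shrinkage path is uniformly within $o(1)$ of that of $P_n$. So it satisfies (A1)–(A3) with a larger $K$ and the same limit $(r_\infty,W_\infty)$. It also satisfies (S), because $\Psi_{W_\alpha}$ changes by $o(1)$ uniformly on $[q_0,q_1]$. The convergence of the risk therefore holds along every such sequence, and hence uniformly. $\Box$

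*Proof of Theorem 3:* It suffices to construct $\hat\sigma$, since the other claims then follow from Theorem 2 and Slutsky's lemma.

Let $f(r,w)$ be one of $u''(w)$, $u^{(d)}(w)^2$, $u(w)-u(r)$ and $(u(w)-u(r))^2$. The function $\alpha\mapsto Ef(r,W_\alpha)$ is holomorphic and bounded in a fixed neighbourhood of $[0,1]$. Apply Lemma 1 with $F_0=-|v|^2/2$, $F_1=Ef(r,r+v'y)$ and $F_i=U$ for $i\ge2$. It shows that each Taylor coefficient at zero is a linear combination of expectations of observable kernels
$$\psi=\prod_{i\le k}f_i(r_i)\prod_{\{i,j\}\in T}y_i'y_j,\qquad T\in\mathcal T_k ,$$
where the $f_i$ are exponentially bounded.

For a nonempty set $J$ of vertices, $\|E(\psi\mid x_J)\|_2\le Cn^{(|J|-1)/2}$. To see this, root $T$ in $J$ and contract from the leaves. The vectors arriving at a vertex are independent of each other and of its observation. By (A1), a non-root vertex in $J$ multiplies the product of their $L_2$ norms by at most $C\sqrt n$, and any other vertex multiplies it by at most $C$. By Hoeffding's variance formula, the U-statistic of $\psi$ has variance $O(1/n)$.

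Combine these U-statistics as in (8), but with a sufficiently small fixed $\delta$ and a fixed order $N'$. This estimates $Ef(r,W)$ with root mean squared error at most $C_fe^{-N'/C}+C_{f,N'}n^{-1/2}$. Apart from $f$ and $N'$, the constants depend only on $u$ and $K$.

Let $\sigma_{k,n}^2$ be $\sigma_k^2$ computed from $p/n$ and $(r,W)$. It is a continuous function of finitely many such expectations, and $a(W)\ge1/C$. Hence there are sequences $N'_n\to\infty$ and $k_n\to\infty$, depending only on $u$ and $K$, for which the plug-in estimators satisfy $\sum_{k\le k_n}|\hat\sigma_k^2-\sigma_{k,n}^2|\to0$ in probability.

By (4) and the choice of $q$ in Lemma 4(b), $\sigma_{k,n}^2\le C(1-\eta)^k$. Also $\sigma_{k,n}^2\to\sigma_k^2$ for each $k$. Therefore $\hat\sigma^2=\sum_{k\le k_n}|\hat\sigma_k^2|$ is consistent. $\Box$
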